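# The Exact Price of Heavy Tails for Change Point Detection in Dense Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

In sparse regression, quantile-based methods detect change points under infinite-variance noise at rates known for Gaussian noise. We ask what remains of this when only the jump is sparse and the coefficient vectors are arbitrary. We consider one change away from the ends of the sample, i.i.d. errors, and an $n\times p$ standard Gaussian design with $n-p$ at least a power of $n$. Put $\omega=n/(n-p)$. If $\omega$ is bounded, a bounded $d_0$-sparse jump of size $\kappa$ is detectable under any fixed error law once $n\kappa^2$ is a large multiple of $d_0\log n$. If $\omega\to\infty$, this fails. For a positive continuous error density with two power tails of index $\alpha<2$, and $d_0\le (n-p)^{1/2-c}$, we determine the detection boundary including its constant. It has the Gaussian form, with the variance replaced by an explicit $\sigma_*^2\asymp(\omega\log\omega)^{2/\alpha-1}$. For Cauchy errors, $\sigma_*^2=8\pi^{-2}\omega\log\omega$. A polynomial-time test that uses the tail parameters attains the boundary for $\kappa=o(\sigma_*)$, and no test improves on it even if the density is known. For $\kappa\le\sigma_*$ and under a stronger signal condition, the minimax localization error has order $\omega\sigma_*^2/\kappa^2$, up to an additive $\log n$.

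*Keywords:* Change point detection, Dense regression, Heavy tails, Detection boundary, Minimax lower bound, Iterative thresholding

## 1. Introduction

Regression data collected over time often combine many covariates, occasional very large errors, and a relationship that changes. A basic question is how much the large errors cost when the aim is to find the change. We study it in the model

$$Y_i=X_i^\top\beta_i^0+\varepsilon_i,\qquad \beta_1^0=\dots=\beta^0_\eta,\qquad \beta^0_{\eta+1}=\dots=\beta^0_n=\beta^0_\eta+\delta, \tag{1.1}$$

where $X_i\in\mathbb R^p$, the jump $\delta$ has at most $d_0$ nonzero entries, and $\kappa=\|\delta\|$.

When the vectors $\beta_i^0$ are themselves sparse, the light-tailed theory is well developed [20, 21]. Yang, Zhang and Liu [22] replace the squared loss by the composite quantile loss of [23]. Without any moment condition on the errors, they report the signal requirement and localization error of the sub-Gaussian analysis in [20]. Their work suggests that robustness to heavy tails is free, and it raises the question of how much efficiency a robust procedure must give up.

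The coefficient vectors, however, are nuisance parameters, and a sparse change can occur in a dense relationship. Gao and Wang [13] remove a dense vector by projection when $p<n$, and analyze Gaussian errors. Covariance scanning [5, 6] also permits dense vectors. Cho and Li [7] extend it to errors with $1+\epsilon$ moments, with guarantees that deteriorate as $\|\beta_i^0\|$ grows. None of these results covers arbitrary coefficients with Cauchy errors. The difficulty is that the projection spreads each large error over all the residuals.

We leave the coefficients unrestricted, take a standard Gaussian design, and keep $\eta/n$ away from 0 and 1. Write $m=n-p$ and $\omega=n/m$, with $m$ at least a power of $n$. Our contributions are as follows.

**(i)** For every error law we give detection and localization guarantees in terms of a truncated second moment, for jumps no larger than the noise scale supplied to the algorithm. For a fixed law, bounded $\kappa$ and bounded $\omega$, the requirement for detection is $n\kappa^2\gtrsim d_0\log n$ (Theorem 3).

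**(ii)** When $\omega\to\infty$, the error density is positive and continuous with power tails of index $\alpha<2$, and $d_0\le m^{1/2-c}$, we find the exact detection boundary (Theorem 4). Heavy tails multiply the required signal by a diverging factor $\sigma_*^2$, whatever procedure is used. Given the tail parameters, the boundary is attained in polynomial time for $\kappa=o(\sigma_*)$.

**(iii)** For the same errors and $\omega\to\infty$, the factor $\sigma_*^2$ also governs localization. If $\kappa\le\sigma_*$ and $m\kappa^2$ is a large multiple of $\sigma_*^2d_0^2\log^2n$ or more, the minimax error has order $\omega\sigma_*^2/\kappa^2$, up to an additive $\log n$ (Theorems 3 and 5).

The proofs use several known ideas. Regression with gross errors was cast as sparse recovery in [4]. Iterative hard thresholding is analyzed in [3] and applied to projected responses in [2]. Our falling thresholds resemble successive decoding of superposition codes [17]. The lower bound uses the soft-covering inequality of [15], and is related to conditional central limit theorems for random projections [18]. The new point is that, for heavy-tailed errors, the level above which errors can be removed coincides with the level below which they act as Gaussian noise.

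Section 2 defines the effective variance, Section 3 gives the algorithms, and Section 4 states the results. Section 5 is a summary. All proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|w\|_0$ for the number of nonzero entries, and $\|w\|_{(k)}$ for the Euclidean norm of the $k$ entries of largest modulus. Limits are taken as $n\to\infty$ along arbitrary parameter sequences that satisfy the stated conditions. "W.h.p." means with probability tending to one. Constants $c,C>0$ may change from line to line.

## 2. Preliminary

Let $D_t$ be the diagonal matrix with entries $\mathbb I\{i>t\}-(n-t)/n$, and put

$$\pi_{t,t'}=n^{-1}\operatorname{tr}(D_tD_{t'})=(t\wedge t')(n-t\vee t')/n^2,\qquad \pi_t=\pi_{t,t}.$$

With $\beta$ the average of the $\beta_i^0$, Model (1.1) reads $Y=X\beta+\mu+\varepsilon$, where $\mu=D_\eta X\delta$. Let $P$ be the projection onto the column space of $X$, and set $\Pi=I-P$ and $\Gamma=\omega\Pi$. The vector $\Pi Y=\Pi\mu+\Pi\varepsilon$ does not involve $\beta$. Its signal part has squared norm close to

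$$\mathcal E=m\,\pi_\eta\,\kappa^2 .$$

Two noise scales will appear. Put $L=\log\omega$ and $r=\lfloor c_0m/L\rfloor$, where $c_0$ is a small constant. Let $Q$ be the smallest number with $\mathbb P(|\varepsilon_1|>Q)\le r/(2n)$. The first scale is finite for every error law:

$$\sigma_F^2=\mathbb E\min(\varepsilon_1^2,Q^2). \tag{2.1}$$

The second applies to densities with $|y|^{1+\alpha}f(y)\to c_\pm$ as $y\to\pm\infty$, where $0<\alpha<2$. With $c_f=c_++c_-$, define

$$\lambda=\Big(\frac{2c_f\,\omega L}{2-\alpha}\Big)^{1/\alpha},\qquad 
\sigma_*^2=\frac{\lambda^2}{2\omega L}=\Big(\frac{c_f}{2-\alpha}\Big)^{2/\alpha}(2\omega L)^{2/\alpha-1}. \tag{2.2}$$

As $\omega\to\infty$, direct integration gives $\sigma_*^2\sim\mathbb E\,\varepsilon_1^2\mathbb I\{|\varepsilon_1|\le\lambda\}$, $Q\asymp\lambda$ and $\sigma_F\asymp\sigma_*$.

Here is the heuristic behind (2.2). Suppose that all errors above $\lambda$ have been removed. Each coordinate of the rescaled residual then shows its own error, blurred by interference of variance $\omega\sigma_*^2$ from the others. Errors near $\lambda$ occur with frequency roughly $1/\omega$, so they stand out only above $\sqrt{2L}$ standard deviations. Removal therefore stops where $\lambda^2=2L\omega\sigma_*^2$.

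## 3. Methodology

### 3.1. Residual cleaning algorithm

Let $\mathrm{Top}_r$ keep the $r$ entries of largest modulus and set the others to zero. Ties are broken by an independent random ordering, which we suppress in the notation.

Fix $\theta\in(0,1)$. Let $\phi_u$ be the firm threshold function [14] that is odd, vanishes on $[0,u\lambda]$, equals the identity on $[(1+\theta)u\lambda,\infty)$, and is linear in between. It acts coordinatewise and has Lipschitz constant $\ell=(1+\theta)/\theta$. Put

$$V(u)=\{(1+\theta)u\}^{2-\alpha}+\theta .$$

Since $u^2/V(u)$ increases from $0$ to $\infty$, the equation $u^2=(1+\theta)V(u)$ has a unique positive root $u_\theta$. Moreover $u_\theta\to1$ as $\theta\to0$.

**Algorithm 1** (Residual cleaning).

*Input:* $(X,Y)$, $c_0$ and $s>0$. Step 3 also uses $\alpha,\lambda,\theta$ and $u_0>u_\theta$.

1. Draw $z\sim N(0,I_n)$ and set $\widetilde Y=Y+\sqrt s\,z$. Define $\mathcal U(e)=e+\Gamma(\widetilde Y-e)$.
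2. Starting from $e=0$, apply $e\leftarrow\mathrm{Top}_r(\mathcal U(e))$ a total of $n+\lceil\log_2(1+\|\Pi\widetilde Y\|/\sqrt s)\rceil$ times.
3. (Optional.) Apply $e\leftarrow\phi_{u_0}(\mathcal U(e))$ a total of $\lceil\log n\rceil$ times. Then, for $j=1,2,\dots$, set $u_j=\sqrt{(1+\theta)V(u_{j-1})}$ and $e\leftarrow\phi_{u_j}(\mathcal U(e))$. Stop at the first $j$ with $u_j\le u_\theta+\theta$.

*Output:* $R=\Pi(Y-e)$.

The levels $u_j$ decrease to $u_\theta$ and do not depend on $n$. Each update costs one matrix–vector product. The artificial noise in Step 1 limits how much $e$ can depend on the jump, so that cleaning does not erase the signal.

### 3.2. Score scanning algorithm

Let $\Psi(y)=\mathbb P(|N(0,1)|>y)$. The test below is a form of higher criticism [10].

**Algorithm 2** (Score scanning).

*Input:* $X$, $R$ and a fixed even integer $K$.

1. Compute $S_t=\sum_{i>t}X_iR_i=X^\top D_tR$ and $T_t=\sqrt p\,S_t/\|S_t\|$, with $0/0=0$.
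2. Declare a change if, for some $t\in\{\lfloor jn/K\rfloor:1\le j<K\}$ and some $y\in\{\sqrt{2j}:1\le j\le\lceil2\log p\rceil\}$,
$$\#\{j:|T_{t,j}|>y\}>p\Psi(y)+(\log p)^3\sqrt{p\Psi(y)}. \tag{3.1}$$
3. Obtain $\widehat v$ from $T_{\lfloor n/2\rfloor}$ by setting to zero the entries of modulus at most $3\sqrt{\log p}$. Take $\widehat\eta\in\arg\max_t\widehat v^\top S_t$.

*Output:* the decision and $\widehat\eta$.

## 4. Main results

### 4.1. Basic assumptions and useful lemma

**Assumption 1** (Sparse jump). We have $\|\delta\|_0\le d_0$ and $\tau n\le\eta\le(1-\tau)n$ for a fixed $\tau\in(0,1/2)$. The vector $\beta\in\mathbb R^p$ is arbitrary.

**Assumption 2** (Design matrix). The entries of $X$ are i.i.d. $N(0,1)$. The errors are i.i.d. and independent of $X$. For a fixed $a_0>0$, we have $n/2\le p\le n-n^{a_0}$.

**Assumption 3** (Heavy tails near saturation). We have $\omega\to\infty$. The errors have a fixed, positive, continuous density $f$ with $|y|^{1+\alpha}f(y)\to c_\pm\in(0,\infty)$ as $y\to\pm\infty$, where $0<\alpha<2$.

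Assumption 3 covers the Cauchy law and the Student and symmetric stable laws of index below 2. It does not require symmetry.

**Remark 1.** If $p<n/2$, append independent Gaussian columns with zero coefficients until $p=\lceil n/2\rceil$. Theorem 3 then applies with $m=\lfloor n/2\rfloor$.

**Lemma 2** (Cleaned residuals). *Under Assumptions 1 and 2, in each case below one can write $R=\Pi\mu+\xi+\zeta$, where $\xi$ is a function of $(\Pi,\varepsilon)$ and $\zeta$ is a function of $(\Pi,\varepsilon,\Pi\widetilde Y)$.*

*(i) For each $\epsilon\in(0,1)$ there are $c_0>0$ and $C_1\ge1$, depending only on $\epsilon$, with the following property. If Step 3 is omitted and $s\ge C_1\max(\sigma_F^2,\kappa^2)$, then $\|\xi\|\le\sqrt{ms}$ and $\|\zeta\|\le\epsilon\sqrt{ms}$ w.h.p.*

*(ii) Let Assumption 3 hold as well. For each $\epsilon>0$ there are $\theta,c_0,u_0$, depending only on $\epsilon$ and $\alpha$, with the following property. If Step 3 is used, $s=\theta\sigma_*^2$ and $\kappa=o(\sigma_*)$, then $\|\xi\|^2\le(1+\epsilon)m\sigma_*^2$ w.h.p. and $\|\zeta\|=o_p(\sqrt m\,\sigma_*)$.*

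### 4.2. Detection and localization under an arbitrary error law

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold. The error law may depend on $n$.*

*(i) If $\delta=0$, then for any tuning of Algorithm 1, Algorithm 2 declares a change with probability tending to zero.*

*There are also constants $c_0,C_1,C_2$, depending only on $\tau$, for which the following holds. Let $\sigma\ge\max(\sigma_F,\kappa)>0$, take $s=C_1\sigma^2$, and omit Step 3 of Algorithm 1.*

*(ii) If $\mathcal E\ge C_2\sigma^2d_0\log n$, a change is declared w.h.p.*

*(iii) If $\mathcal E\ge\sigma^2d_0^2\log^2n$, then*
$$|\widehat\eta-\eta|=O_p\big(\omega\sigma^2/\kappa^2+\log n\big).$$

For a fixed error law and bounded $\omega$, the scale $\sigma_F$ is bounded. For bounded jumps, the detection condition is then $n\kappa^2\gtrsim d_0\log n$, with no moment condition on the errors and no restriction on $\beta$.

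### 4.3. The exact boundary and the optimal localization rate

Ingster's boundary function (see [10, 16]) is

$$\rho(\vartheta)=\begin{cases}(1-\sqrt\vartheta)^2,&0\le\vartheta\le1/4,\\ 1/2-\vartheta,&1/4<\vartheta<1/2.\end{cases}$$

**Theorem 4.** *Suppose that Assumptions 1–3 hold, that $\log d_0/\log p\to\vartheta$, and that $d_0\le m^{1/2-a_1}$ for a fixed $a_1>0$. Fix $\epsilon\in(0,1)$ and put*
$$\mathcal E_*=2\rho(\vartheta)\,\sigma_*^2\,d_0\log p .$$

*(i) There are $\theta,c_0,u_0,K$, depending only on $\epsilon,\alpha,\tau$, such that Algorithms 1 and 2, with Step 3 and $s=\theta\sigma_*^2$, declare a change w.h.p. whenever $\mathcal E\ge(1+\epsilon)\mathcal E_*$ and $\kappa=o(\sigma_*)$.*

*(ii) Let $\eta$ and $\kappa$ satisfy $\mathcal E\le(1-\epsilon)\mathcal E_*$. Then every sequence of tests, even one that uses $f,\eta,\kappa$ and $d_0$, satisfies*
$$\liminf_{n\to\infty}\Big\{\sup_\beta\mathbb P_{\beta,0}(\text{reject})+\sup_{\beta,\ \|\delta\|_0\le d_0,\ \|\delta\|=\kappa}\mathbb P_{\beta,\delta}(\text{accept})\Big\}\ge1 .$$

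For example, with standard Cauchy errors and fixed $d_0$, the boundary is

$$\frac{\eta(n-\eta)}{n}\,\kappa^2=\frac{16}{\pi^2}\,\omega^2\log\omega\cdot d_0\log p .$$

One factor $\omega$ reflects the degrees of freedom spent on $\beta$. The remaining factor $\omega\log\omega$ is due to the tails.

**Theorem 5.** *Suppose that Assumptions 2 and 3 hold. Let $\delta$ be any sequence of jumps with $\kappa\le\sigma_*$ and $m\kappa^2/\sigma_*^2\to\infty$. Every estimator $\widetilde\eta$, even one that uses $f$ and $\delta$, satisfies*
$$\liminf_{n\to\infty}\ \sup_{\beta,\ \tau n\le\eta\le(1-\tau)n}\mathbb P\Big(|\widetilde\eta-\eta|\ge\frac{\omega\sigma_*^2}{2\kappa^2}\Big)\ge\frac14 .$$

Take $\sigma=\max(\sigma_F,\sigma_*)\asymp\sigma_*$ in Theorem 3(iii). Under the signal condition of that statement, $\widehat\eta$ attains this order up to the additive term $\log n$.

### 4.4. Comparisons with related work

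The results of [22]| concern several changes and permit $p>n$, but need sparse, bounded coefficient vectors. Theorem 3 shows that tolerance for heavy tails survives without sparse coefficients while $p/n$ stays below a constant less than one. Theorems 4 and 5 show that, under Assumption 3, no choice of loss function can preserve it.

The theory in [13] uses our design, with Gaussian errors and bounded $\omega$. We allow every error law and let $\omega$ diverge.

For infinite-variance errors with dense coefficients, the closest work is [7]. It permits any $p$ and much more general designs. For an isotropic design and errors with $1+\epsilon$ moments, its sparse detection condition is

$$\|\delta\|_\infty^2\gtrsim\big(1+\max_i\|\beta_i^0\|^2\big)\{\log(p\log n)/n\}^{2\epsilon/(1+\epsilon)}.$$

In our setting with bounded $\omega$, Theorem 3 removes the dependence on $\beta_i^0$ and the moment condition, and restores the Gaussian power of $n$.

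Classical efficiency formulas for convex M-estimators are known to fail when $p$ is proportional to $n$ [11, 12]. Fixed-point equations resembling (2.2) describe Bayes-optimal compressed sensing at a fixed aspect ratio under moment conditions [19]. These results do not give detection or localization limits. To our knowledge, neither the order nor the constant in Theorem 4 was previously known.

## 5. Summary

With unrestricted coefficients, the cost of infinite variance depends on the fraction of residual degrees of freedom. The cost is bounded while that fraction stays away from zero, and under Assumption 3 it is asymptotically $\sigma_*^2$. The results concern a single change under an isotropic Gaussian design. The upper bounds use a known noise scale or known tail parameters, and exclude jumps larger than that scale. The theory is asymptotic, and we report no numerical study.

## Appendix A. Useful lemmas

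Assumptions 1 and 2 are in force. Write $v=\delta/\kappa$ and $x=Xv$, so that $\mu=\kappa D_\eta x$. If $\delta=0$, let $v$ be any unit vector. Put

$$\Delta_k=\max_{|J|\le k}\|(\Gamma-I)_{JJ}\|,\qquad \chi_k=k\log(en/k)/m .$$

We use three standard facts. Let $N$ be a standard Gaussian $k_1\times k_2$ matrix and $D$ a fixed matrix. Then $\|DN\|\le\|D\|_F+\|D\|\{\sqrt{k_2}+O_p(1)\}$, and the least singular value of $N$ is at least $\sqrt{k_1}-\sqrt{k_2}-O_p(1)$ (the Chevet–Gordon inequalities; see [9]). For $g\sim N(0,I_n)$, we have $\|g\|_{(k)}^2\le Cm\chi_k$ w.h.p.

**Lemma 6** (Random projection).

*(i) W.h.p., $\Delta_k\le C(\sqrt{\chi_k}+\chi_k)$. For every $w$, $\|\Gamma w\|_{(k)}^2\le(1+\Delta_k)\omega\|\Pi w\|^2$.*

*(ii) If $w$ is a function of $(\varepsilon,z)$, then $\omega\|\Pi w\|^2=\{1+o_p(1)\}\|w\|^2$ and*
$$(\Gamma-I)w=A_1w+A_2\,m^{-1/2}\|w\|\,g .$$
*Here $g\sim N(0,I_n)$ is independent of $(\varepsilon,z)$, $A_1=o_p(1)$, and $0\le A_2\le1+o_p(1)$.*

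*(iii) For deterministic $t$, $x^\top D_t\Pi D_\eta x=m\{\pi_{t,\eta}+o_p(1)\}$. In particular, $\|\Pi\mu\|^2\le m\kappa^2$ w.h.p.*

**Lemma 7** (The design given its column space). *Let $U$ be an $n\times p$ orthonormal basis of the range of $P$, chosen as a function of $P$. Then $M=U^\top X$ is independent of $P$, and the following hold.*

*(i) Let $F$ be a fixed $p\times d$ matrix with orthonormal columns, $d\le3$. The densities of $MF$ and $M^\top F$ are at most $\{1+o(1)\}(n/p)^{d(d+1)/4}$ times that of a matrix with i.i.d. $N(0,n/p)$ entries.*

*(ii) If $\omega\to\infty$, then $\|X^\top D_t\Pi\|^2\le n\{\pi_t+o_p(1)\}$ for deterministic $t$.*

**Lemma 8** (Scores). *Suppose that $\kappa>0$ and that either case of Lemma 2 applies. For deterministic $t$,*
$$|v^\top S_t-\kappa m\pi_{t,\eta}|\le\kappa m\Big\{\frac{3\|\zeta\|}{\sqrt{ms}}+o_p(1)\Big\}+O_p(\sqrt{ms}), \tag{A.1}$$
$$\sum_i x_i^2R_i^2=O_p\big(ms+m\kappa^2\omega^{-1}\log n\big). \tag{A.2}$$
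*Put $a_t=v^\top T_t$. There is $g\sim N(0,I_p)$ such that, on $\{S_t\ne0\}$,*
$$T_t=a_t'v+\varrho g,\qquad \varrho=\frac{\sqrt{p-a_t^2}}{\|g-(v^\top g)v\|},\qquad a_t'=a_t-\varrho\,v^\top g . \tag{A.3}$$

The next lemma drives both lower bounds. It says that, even given the projection matrix, the errors below $\lambda$ are nearly as uninformative as Gaussian noise. We write $\mathcal I$ for mutual information.

**Lemma 9** (Errors that cannot be located). *Let Assumption 3 hold, fix $\epsilon\in(0,1)$, and let $G$ be a standard Gaussian $m\times n$ matrix independent of $\varepsilon$. There are side information $\mathcal H$, a number $\sigma_0$ with $n\sigma_*^2/\sigma_0^2\le CL^{2/\alpha}$, and an $\mathcal H$-measurable event of probability tending to one, on which*
$$G\varepsilon=\Phi(\mathcal H,G)+W,\qquad W=W^-+\sigma_0Z,$$
*for a known function $\Phi$. On that event, conditionally on $\mathcal H$:*

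*(a) $Z\sim N(0,I_m)$ is independent of $(G,W^-)$, and $W^-\sim N(0,(\sigma_1^2-\sigma_0^2)I_m)$ with $\sigma_1^2\ge(1-\epsilon)n\sigma_*^2$;*

*(b) $\mathcal I(Z;G\mid W)\le Cm\,\omega^{-c_1}$.*

*The constants $C,c_1>0$ depend only on $f$ and $\epsilon$. The construction is symmetric in the $n$ indices.*

**Lemma 10** (One thresholding step). *Let Assumption 3 hold, with $s=\theta\sigma_*^2$, $\kappa=o(\sigma_*)$ and $k\asymp m/L$. Fix $u\ge u'$ and $\gamma>0$ with $\sqrt{V(u)}<u'-2\gamma$, and let $O=\{i:|\varepsilon_i|>\gamma\lambda\}$. There is a random variable $\Omega=o_p(\lambda\sqrt k)$ such that the following holds for all $e\in\mathbb R^n$ simultaneously. If*
$$|O|\le k,\qquad\|e\|_0\le2k,\qquad B:=\Delta_{5k}\|e-\phi_u(\varepsilon)\|+\Omega\le\gamma\lambda\sqrt k,$$
*then $e'=\phi_{u'}(\mathcal U(e))$ satisfies $\|e'\|_0\le2k$ and $\|e'-\phi_{u'}(\varepsilon)\|\le\ell B$.*

## Appendix B. Proof of main results

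### Appendix B.1. Proof of Theorem 3

**(i)** If $\delta=0$, then $R$ is a function of $(\Pi,\varepsilon,z)$. It is unchanged when $X$ is multiplied on the right by an orthogonal matrix. Hence $T_t$ is either zero or equal to $\varrho g$, with $g\sim N(0,I_p)$ and $\varrho=\sqrt p/\|g\|$.

W.h.p., $|\varrho-1|\le p^{-1/2}\log p$. For $y\le3\sqrt{\log p}$,
$$\Psi\big(y(1\pm2p^{-1/2}\log p)\big)=\Psi(y)\{1+O(p^{-1/2}\log^2p)\}.$$
Apply Chebyshev's inequality, at $\log p$ standard deviations, to the binomial counts at these perturbed thresholds. W.h.p., simultaneously over the $O(\log p)$ thresholds in Algorithm 2,
$$\#\{j:|\varrho g_j|>y\}=p\Psi(y)+O(\log^2p)\sqrt{p\Psi(y)}. \tag{B.1}$$
So (3.1) fails w.h.p.

**(ii)** Use Lemma 2(i) with $\epsilon=\tau/20$. For $t\in\{\lfloor n/2\rfloor,\eta\}$ we have $\pi_{t,\eta}\ge\tau/3$. Since $m\kappa^2/s\to\infty$, (A.1) gives $v^\top S_t\ge\tau\kappa m/6$ w.h.p. Also $\|R\|\le3\sqrt{ms}$ and $\|S_t\|\le3\sqrt n\|R\|$ w.h.p. Therefore
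$$a_t\ge c\sqrt{\mathcal E}/\sigma\quad\text{w.h.p.}, \tag{B.2}$$
where $c$ depends only on $\tau$.

Now $\|T_t\|_\infty\ge a_t/\|v\|_1\ge a_t/\sqrt{d_0}$, which exceeds $3\sqrt{\log p}$ if $C_2$ is large. At the largest threshold, the right side of (3.1) is eventually below one. Thus an entry of modulus above $3\sqrt{\log p}$ forces a rejection.

**(iii)** Let $J$ be the support of $\delta$, and apply (A.3) at $t=\lfloor n/2\rfloor$. W.h.p., $\|\varrho g\|_\infty\le2\sqrt{\log p}$. Then $w=\widehat v/a_t'$ is supported on $J$, and (B.2) gives
$$\|w-v\|\le5\sqrt{d_0\log p}/a_t'\le C(d_0\log n)^{-1/2}. \tag{B.3}$$
By (A.3) at $t=\eta$, $\|S_{\eta,J}\|\le|v^\top S_\eta|+O_p(\sqrt{d_0ms})$. Hence $w^\top S_\eta\ge\tau\kappa m/7$ w.h.p.

Since $S_0=S_n=0$, we can write $S_t=q_tS_\eta+B_t$, where $q_t=t/\eta$ for $t\le\eta$ and $q_t=(n-t)/(n-\eta)$ for $t\ge\eta$. Up to sign, $B_{\eta\pm h}/h$ is the average of $h$ consecutive vectors $X_iR_i$ minus the average over their segment.

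Algorithm 1 is equivariant under permutations of the rows, so these vectors are exchangeable within each segment. Conditionally on their two unordered collections, $B_{\eta\pm h}/h$ is a reverse martingale in $h$. For a fixed linear map $A$ and an integer $H\ge1$, Doob's inequality bounds the conditional expectation of $\max_{h\ge H}\|AB_{\eta\pm h}/h\|^2$ by
$$\frac{4}{\tau nH}\sum_i\|AX_i\|^2R_i^2 .$$

Apply this with $A=v^\top$, using (A.2). Apply it again with $A$ the restriction to $J$, using $\sum_i\|X_{i,J}\|^2R_i^2=O_p(d_0ms\log n)$. Take $H=\lceil H_0(\omega s/\kappa^2+\log n)\rceil$. Together with (B.3), we obtain, uniformly in $H_0\ge1$,
$$\max_{|t-\eta|\ge H}\frac{|w^\top B_t|}{|t-\eta|}=O_p\big(H_0^{-1/2}\kappa m/n\big).$$
On the other hand,
$$w^\top(S_t-S_\eta)\le-\frac{\tau\kappa m}{7n}|t-\eta|+|w^\top B_t| .$$
Hence $\limsup_n\mathbb P(|\widehat\eta-\eta|\ge H)\to0$ as $H_0\to\infty$. ∎

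### Appendix B.2. Proof of Theorem 4(i)

Apply Lemma 2(ii) with a small $\epsilon'$, and let $t$ be the grid point nearest to $\eta$. By (A.1), $v^\top S_t=\kappa m\{\pi_{t,\eta}+o_p(1)\}$. By Lemmas 6(iii) and 7(ii),
$$\|S_t\|^2\le\{1+\epsilon'+o_p(1)\}\,n\pi_tm\sigma_*^2 .$$
Choose $K$ so large that $\pi_{t,\eta}^2/\pi_t\ge(1-\epsilon')\pi_\eta$. Since $p/n\to1$, a small enough $\epsilon'$ gives
$$a_t\ge\sqrt{2b_1d_0\log p}\quad\text{w.h.p.},\qquad b_1=(1+\epsilon/2)\rho(\vartheta).$$

If $a_t>3\sqrt{d_0\log p}$, the test rejects as in B.1. Otherwise $a_t^2=o(\sqrt p)$, so in (A.3) we have $\varrho=1+O_p(p^{-1/2})$ and $a_t'=a_t+O_p(1)$. If some $v_j^2$ exceeds $5/(b_1d_0)$, then $|T_{t,j}|>3\sqrt{\log p}$ w.h.p., and the test again rejects.

In the remaining case, fix $b\in(\rho(\vartheta),b_1)$. Since $\|v\|=1$ and $\|v\|_0\le d_0$, at least $(b_1-b)d_0/5$ coordinates have $v_j^2\ge b/(b_1d_0)$. W.h.p., all of them satisfy
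$$|T_{t,j}|\ge\{1-o(1)\}\sqrt{2b\log p}+\varrho\operatorname{sign}(v_j)g_j .$$
We use a threshold $y$ from the grid with $y^2=\{2q+o(1)\}\log p$.

If $\vartheta=0$, take $1<q<\min(b,2)$. One of these coordinates exceeds $y$ w.h.p., while the right side of (3.1) is below one.

If $\vartheta>0$, take $q=\min\{4\rho(\vartheta),1\}$ and choose $b<q$. By binomial concentration, the number of these coordinates exceeding $y$ is at least $p^{\vartheta-(\sqrt q-\sqrt b)^2-o(1)}$ w.h.p. The definition of $\rho$ gives
$$\vartheta-\big(\sqrt q-\sqrt{\rho(\vartheta)}\big)^2=(1-q)/2 .$$
This number is therefore at least $p^c\sqrt{p\Psi(y)}$. The coordinates outside the support still satisfy (B.1), because $d_0\le\sqrt p$. Hence (3.1) holds w.h.p. ∎

### Appendix B.3. Proof of Theorem 4(ii)

**Step 1: Removing $\beta$.** Generate the variables of Lemma 9, with $\epsilon/2$ in place of $\epsilon$. Then generate $X=UM$ with column space $\ker G$ and with $M$ independent of those variables. By Lemma 7, $X$ has the required law.

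Give $\beta$ the prior $N(0,B^2I_p)$ and let $B\to\infty$ with $n$ fixed. The term $P(\mu+\varepsilon)$ only shifts $\beta$. So the total variation distance between the laws of $(X,Y)$ and $(X,X\beta+\Pi(\mu+\varepsilon))$ tends to zero. The latter pair is a randomization of
$$\mathcal O=(\mathcal H,G,X,W+G\mu).$$
It suffices to compare laws of $\mathcal O$. We discard the exceptional event of Lemma 9, which has the same probability $o(1)$ under every hypothesis.

Choose $d_0$ disjoint groups of $\lfloor p/d_0\rfloor$ coordinates. Let $\delta$ equal $\kappa/\sqrt{d_0}$ at one uniformly chosen coordinate of each group, independently across groups, and zero elsewhere.

**Step 2: An approximate likelihood ratio.** Put $\Lambda=PD_\eta G^\top/\sigma_0$, so that $G\mu=\sigma_0\Lambda^\top X\delta$. The alternative thus shifts $Z$ by $\Lambda^\top X\delta$. Let $\mathbb P_\delta$ be the resulting law of $(\mathcal H,G,X,W^-,Z)$, and put $\psi=\Lambda Z$. Then
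$$\mathcal L_\delta:=d\mathbb P_\delta/d\mathbb P_0=\exp\{\psi^\top X\delta-\tfrac12\|\Lambda^\top X\delta\|^2\}.$$
Set $h=\kappa\sqrt{n/(pd_0)}$, and let $\widetilde X_j$ be $\sqrt{p/n}$ times the $j$th column of $X$. Define
$$\mathcal L_\delta'=\prod_{j:\delta_j\ne0}\exp\{h\psi^\top\widetilde X_j-\tfrac12h^2\|\psi\|^2\}.$$

W.h.p.,
$$\|\Lambda\|^2\le\{1+o(1)\}\,n\pi_\eta/\sigma_0^2,\quad\text{so that}\quad m\kappa^2\|\Lambda\|^2\le CL^{2/\alpha}d_0\log p=o(\sqrt m). \tag{B.4}$$
Under $\mathbb P_\delta$, with $Z_0\sim N(0,I_m)$ independent of $(G,X)$,
$$2\log(\mathcal L_\delta'/\mathcal L_\delta)=\kappa^2\|\Lambda^\top x\|^2-(n/p)\kappa^2\|\Lambda Z_0+\kappa\Lambda\Lambda^\top x\|^2 .$$

This is $o_p(1)$. Indeed, by Lemma 7(i) we may take $x\sim N(0,(n/p)P)$ given $G$. Put $\chi=\kappa^2\|\Lambda\|^2=o(m^{-1/2})$. The terms $\kappa^2\|\Lambda^\top x\|^2$ and $(n/p)\kappa^2\|\Lambda Z_0\|^2$ have equal conditional means and standard deviations $O(\chi\sqrt m)$. The other two terms are $O_p(\chi^{3/2}\sqrt m)$ and $O_p(\chi^2m)$.

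It follows that $\mathbb E_0(\mathcal L_\delta-\mathcal L'_\delta)_+\to0$. Lemma 7(i) also gives $\mathbb E_0[\mathcal L'_\delta\mid\mathcal H,G,W^-,Z]\le1+o(1)$. Therefore, uniformly in $\delta$,
$$\mathbb E_0|\mathcal L_\delta-\mathcal L_\delta'|\to0. \tag{B.5}$$

**Step 3: The conditional law of $Z$.** Work under $\mathbb P_0$. Given $(\mathcal H,W)$, the vector $Z$ is Gaussian with mean $\bar Z=\sigma_0W/\sigma_1^2$ and covariance at most $I_m$. Let $\iota$ be the logarithm of the density of the law of $Z$ given $(\mathcal H,W,G)$ with respect to this Gaussian law, evaluated at $Z$. Lemma 9(b) gives $\mathbb E\iota_+\le Cm\omega^{-c_1}+1$.

Put $\gamma_n=\omega^{-c_1/2}+m^{-1/4}$. This tends to zero faster than any power of $1/L$. Let $\nu$ be a unit vector in the range of $P$ with $\Lambda\bar Z=\|\Lambda\bar Z\|\nu$. Let $\mathcal A$ be the event on which (B.4) holds and
$$\|W\|^2\le(1+m^{-1/4})m\sigma_1^2,\quad \|Z\|^2\le2m,\quad\iota\le\gamma_nm,\quad|\nu^\top\Lambda(Z-\bar Z)|\le2\|\Lambda\|\sqrt{\gamma_nm}.$$
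By Markov's inequality, $\iota\le\gamma_nm$ w.h.p. On that event, the last condition fails with probability at most $e^{\gamma_nm}\cdot2e^{-2\gamma_nm}$. Hence $\mathbb P_0(\mathcal A)\to1$.

On $\mathcal A$,
$$h^2\|\Lambda\bar Z\|^2\le\frac{\{1+o(1)\}\,\mathcal E}{(1-\epsilon/2)\sigma_*^2d_0},\qquad mh^2\|\Lambda\|^2\le CL^{2/\alpha}\log p .$$
So there is a fixed $b<\rho(\vartheta)$ such that, on $\mathcal A$,
$$h|\nu^\top\psi|\le\sqrt{2b\log p}. \tag{B.6}$$

Let $Z'$ be a conditionally independent copy of $Z$ given $(\mathcal H,W,G)$, with corresponding $\psi'$ and $\mathcal A'$. Write $\psi_\perp$ for the component of $\psi$ orthogonal to $\nu$. Then $\psi_\perp^\top\psi_\perp'=\psi_\perp^\top\Lambda(Z'-\bar Z)$, and $\|\Lambda^\top\psi_\perp\|\le\sqrt{2m}\|\Lambda\|^2$ on $\mathcal A$. The same density comparison shows that
$$h^2|\psi_\perp^\top\psi_\perp'|\le3\sqrt{\gamma_n}\,mh^2\|\Lambda\|^2=o(\log p) \tag{B.7}$$
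on $\mathcal A\cap\mathcal A'$, except on an event of probability at most $2e^{-\gamma_nm}\le2e^{-m^{3/4}}$.

**Step 4: A truncated second moment.** This step follows the Gaussian argument of [16]. Put $y_0=\sqrt{2\log p}$, and let $\mathcal T_\delta$ be the event that $|\nu^\top\widetilde X_j|\le y_0$ whenever $\delta_j\ne0$. Define
$$\bar{\mathcal L}=\mathbb E_\delta\,\mathbb E_0\big[\mathcal L_\delta'\,\mathbb I_{\mathcal A}\,\mathbb I_{\mathcal T_\delta}\mid\mathcal O\big],$$
where $\mathbb E_\delta$ averages over the prior.

Under $\mathbb P_0$, $X$ is independent of $(\mathcal H,W,Z,Z')$ given $G$. The nonnegative integrands below involve $X$ only through $X^\top\psi$, $X^\top\psi'$ and $X^\top\nu$. By Lemma 7(i), we may bound their integrals by treating the $\widetilde X_j$ as independent $N(0,P)$ vectors, at the cost of one factor $1+o(1)$.

First, $b<\rho(\vartheta)\le(1-\sqrt\vartheta)^2$. Hence (B.6) gives
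$$\mathbb E_0\big[\mathcal L'_\delta(1-\mathbb I_{\mathcal A}\mathbb I_{\mathcal T_\delta})\big]\le o(1)+Cd_0\,p^{-(1-\sqrt b)^2}\to0 .$$
With (B.5), this shows that $\bar{\mathcal L}$ is within $o(1)$ in $L_1(\mathbb P_0)$ of the mixture likelihood ratio of $\mathcal O$. In particular, $\mathbb E_0\bar{\mathcal L}\to1$.

Next, expand $\bar{\mathcal L}^2$ using $(\delta,Z)$ and a second copy $(\delta',Z')$, and integrate over $X$. A column in only one of the two supports contributes a factor at most one. A column in both contributes
$$e^{h^2\psi^\top\psi'}\,\mathbb P\big\{|N(h\nu^\top(\psi+\psi'),1)|\le y_0\big\}\le\exp\big\{h^2\psi_\perp^\top\psi'_\perp+y^2-\tfrac12(2y-y_0)_+^2\big\},$$
where $y=h|\nu^\top(\psi+\psi')|/2$. The exponent increases with $y$ on $[0,y_0]$. When (B.6) and (B.7) hold, this factor is therefore at most
$$F_n=p^{2b-(2\sqrt b-1)_+^2+o(1)}.$$

The number of shared columns is binomial with parameters $d_0$ and $1/\lfloor p/d_0\rfloor$. When (B.7) fails, we bound the whole product by $\exp(2d_0mh^2\|\Lambda\|^2)\le e^{\sqrt m}$. Thus
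$$\mathbb E_0\bar{\mathcal L}^2\le\{1+o(1)\}\big\{\exp(2d_0^2F_n/p)+2e^{\sqrt m-m^{3/4}}\big\}.$$

The limiting exponent of $p$ in $d_0^2F_n/p$ is $2\vartheta+2b-1$ if $b\le1/4$, and $2\vartheta-2(1-\sqrt b)^2$ otherwise. In both cases it is negative, because $b<\rho(\vartheta)$. Hence $\bar{\mathcal L}\to1$ in $L_2(\mathbb P_0)$. The total variation distance between the null and mixture laws of $\mathcal O$ tends to zero, which proves the claim. ∎

### Appendix B.4. Proof of Theorem 5

Use the reduction to $\mathcal O$ in Step 1 of B.3, applying Lemma 9 with an arbitrary $\epsilon\in(0,1)$. Put $H=\lceil\omega\sigma_*^2/\kappa^2\rceil$. Then $H\to\infty$ and $H=o(n)$. We compare the locations $\eta=\lfloor n/2\rfloor$ and $\eta+H$.

Let $G_i$ be the $i$th column of $G$. Since $GX=0$, the two values of $G\mu$ differ by
$$w=\kappa\sum_{\eta<i\le\eta+H}G_ix_i .$$

The density of $W$ given $(\mathcal H,G)$ is a Gaussian convolution, with score $-\mathbb E[Z\mid\mathcal H,G,W]/\sigma_0$. Let $\mathcal J$ be its Fisher information matrix. The squared distance between the mean of a law and the mean of a Gaussian law with covariance at most $I_m$ is at most twice their relative entropy. Since $\bar Z=\mathbb E[Z\mid\mathcal H,W]$, orthogonality and Lemma 9 give
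$$\mathbb E[\operatorname{tr}\mathcal J\mid\mathcal H]\le\frac m{\sigma_1^2}+\frac{2\,\mathcal I(Z;G\mid W)}{\sigma_0^2}\le\Big\{\frac1{1-\epsilon}+o(1)\Big\}\frac1{\omega\sigma_*^2}.$$

Let $\mathcal G$ be the intersection of the event in Lemma 9 with $\{\|G\|^2\le(1+\epsilon)n\}$. It holds w.h.p. and is symmetric in the indices. Also $\mathbb E[xx^\top\mid\mathcal H,G]=(n/p)P$. By symmetry,
$$\mathbb E[w^\top\mathcal Jw\,\mathbb I_{\mathcal G}]\le\frac np\,\kappa^2\,\frac Hn\,\mathbb E[\operatorname{tr}(G^\top\mathcal JG)\mathbb I_{\mathcal G}]\le\frac{1+\epsilon}{1-\epsilon}+o(1).$$

For a density $q$ with Fisher information $\mathcal J$,
$$\mathrm{TV}\big(q,q(\cdot-w)\big)\le\big\|\sqrt q-\sqrt{q(\cdot-w)}\big\|_{L_2}\le\tfrac12\sqrt{w^\top\mathcal Jw}.$$
Letting $\epsilon\to0$, the two hypotheses are asymptotically within total variation distance $1/2$. An estimator with error below $H/2$ identifies the true one. Its larger error probability is therefore at least $1/4-o(1)$. ∎

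## Appendix C. Proofs of useful lemmas

### Appendix C.1. Proof of Lemma 2

**(i)** Put $\varepsilon^{[r]}=\mathrm{Top}_r(\varepsilon)$. Since $r\to\infty$, w.h.p. at most $r$ errors exceed $Q$ in modulus. Since $\sigma_F^2\ge Q^2r/(2n)$, Chebyshev's inequality gives $\sum_i\min(\varepsilon_i^2,Q^2)\le2n\sigma_F^2$ w.h.p. Thus
$$\|\varepsilon-\varepsilon^{[r]}\|^2\le2n\sigma_F^2\quad\text{w.h.p.} \tag{C.1}$$

For $c_0\le1/2$ we have $\chi_{5r}\le Cc_0\log(1/c_0)$. Take $c_0$ so small that $\Delta_{5r}\le1/4$ w.h.p. Observe that
$$\mathcal U(e)-\varepsilon^{[r]}=(\Gamma-I)(\varepsilon^{[r]}-e)+\Gamma(\varepsilon-\varepsilon^{[r]}+\mu)+\sqrt s\,\Gamma z .$$
By Lemma 6, the last two terms have $\|\cdot\|_{(2r)}$-norms at most $C\sqrt n(\sigma_F+\kappa)$ and $C\sqrt{ns\chi_{5r}}$ w.h.p.

Since $\mathrm{Top}_r$ gives a best $r$-sparse approximation, each update in Step 2 satisfies
$$\|e_{\rm new}-\varepsilon^{[r]}\|\le2\|\mathcal U(e)-\varepsilon^{[r]}\|_{(2r)}\le\tfrac12\|e-\varepsilon^{[r]}\|+C\sqrt n\,(\sigma_F+\kappa+\sqrt{s\chi_{5r}}).$$
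The initial error is $\|\varepsilon^{[r]}\|\le\sqrt{2\omega}\|\Pi\widetilde Y\|+C\sqrt n(\sigma_F+\kappa+\sqrt s)$. After the prescribed number of updates, w.h.p.,
$$\|e-\varepsilon^{[r]}\|\le C\sqrt n\,(\sigma_F+\kappa+\sqrt{s\chi_{5r}}), \tag{C.2}$$
with $C$ absolute.

Take $\xi=\Pi(\varepsilon-\varepsilon^{[r]})$ and $\zeta=\Pi(\varepsilon^{[r]}-e)$. Then $\|\xi\|^2\le3m\sigma_F^2$ and $\|\zeta\|^2\le2\|e-\varepsilon^{[r]}\|^2/\omega$ w.h.p. Choosing $c_0$ small and $C_1$ large proves (i).

**(ii)** For each fixed $u>0$, Assumption 3 and Chebyshev's inequality give
$$\#\{i:|\varepsilon_i|>u\lambda\}=\{1+o_p(1)\}\frac{2-\alpha}{2\alpha}\,u^{-\alpha}\frac mL,\qquad
\sum_i\varepsilon_i^2\mathbb I\{|\varepsilon_i|\le u\lambda\}=\{1+o_p(1)\}u^{2-\alpha}n\sigma_*^2 . \tag{C.3}$$
Both relative variances are $O(L/m)$. Note also that $n\sigma_*^2=\lambda^2m/(2L)$.

Choose $\theta$ so that $V(u_\theta+\theta)<1+\epsilon$. Then choose $c_0$ so that $\ell\Delta_{5r}\le1/2$ w.h.p. By (C.1)–(C.3) and $\sigma_F\asymp\sigma_*$, the output of Step 2 satisfies
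$$\|e-\phi_{u_0}(\varepsilon)\|\le\big(C'+\sqrt{V(u_0)}\big)\sqrt n\,\sigma_*\quad\text{w.h.p.},$$
where $C'$ depends only on $c_0$ and $\alpha$.

Since $\sqrt{V(u)}=o(u)$ as $u\to\infty$, we can choose $u_0$ so large that, with $\gamma=u_0/4$:

- $\sqrt{V(u_0)}<u_0/2$;
- $\#\{i:|\varepsilon_i|>\gamma\lambda\}\le r$ w.h.p.;
- $\|e-\phi_{u_0}(\varepsilon)\|\le\gamma\lambda\sqrt r$ w.h.p.

Apply Lemma 10 with $u=u'=u_0$ and $k=r$. On one event of probability tending to one, each update preserves these conditions and turns an error $E$ into at most $E/2+\ell\Omega$. After $\lceil\log n\rceil$ updates, the following holds with $j=0$:
$$\|e\|_0\le Cm/L\ \text{ w.h.p.},\qquad\|e-\phi_{u_j}(\varepsilon)\|=o_p(\sqrt n\,\sigma_*). \tag{C.4}$$

Suppose that (C.4) holds for some $j$. Since $u_{j+1}>\sqrt{V(u_j)}$, Lemma 10 applies with $u=u_j$, $u'=u_{j+1}$, a small $\gamma$, and $k$ a large multiple of $m/L$. Here $\Delta_{5k}=O_p(1)$ by Lemma 6(i). So (C.4) holds for $j+1$.

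The number of these steps does not depend on $n$. At the last one, set $\xi=\Pi(\varepsilon-\phi_{u_j}(\varepsilon))$ and $\zeta=\Pi(\phi_{u_j}(\varepsilon)-e)$. Lemma 6, (C.3) and (C.4) give the stated bounds. ∎

### Appendix C.2. Proof of Lemma 6

The projection $\Pi$ is uniformly distributed with rank $m$. For a fixed unit vector $w$, the variable $B=\|\Pi w\|^2$ satisfies [8]
$$\mathbb P(|\omega B-1|>y)\le2\exp\{-cm\min(y,y^2)\}.$$
As in [1], a union bound over $1/4$-nets of the coordinate spheres, which have at most $\binom nk9^k$ points in total, gives the bound on $\Delta_k$. The second claim in (i) follows from $|y^\top\Gamma w|^2\le(y^\top\Gamma y)(w^\top\Gamma w)$, applied to $k$-sparse unit vectors $y$.

For (ii), condition on $(\varepsilon,z)$ and take $\|w\|=1$. By rotational invariance,
$$\Pi w=Bw+\sqrt{B(1-B)}\;g_\perp/\|g_\perp\|,\qquad g_\perp=g-(w^\top g)w,$$
for a standard Gaussian $g$. Take $A_2=\omega\sqrt{mB(1-B)}/\|g_\perp\|$ and $A_1=\omega B-1-A_2m^{-1/2}w^\top g$.

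For (iii), condition on $x$. Then $\Pi$ is a uniform rank-$m$ projection inside $x^\perp$. The projections of $D_tx$ and $D_\eta x$ onto $x^\perp$ have squared norms $O_p(n)$ and inner product $n\pi_{t,\eta}+O_p(\sqrt n)$. Apply the concentration inequality above, in dimension $n-1$, to their sum and their difference. ∎

### Appendix C.3. Proof of Lemma 7

In the polar decomposition of $X$, the orthonormal factor is uniform and independent of $X^\top X$. Hence $M=O(X^\top X)^{1/2}$, where $O$ is a uniform orthogonal matrix, and $O$, $X^\top X$ and $P$ are independent. The square matrix $M$ is invariant under rotations on both sides. So $M^\top$ has the same law as $M$.

**(i)** Both laws being compared are invariant under left rotations. Their density ratio is therefore that of the Gram matrices. After division by $n$, these have the Wishart laws $W_d(n)/n$ and $W_d(p)/p$.

The density of $W_d(k)/k$ at $A$ is
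$$c_k(\det A)^{(k-d-1)/2}e^{-k\operatorname{tr}A/2},\qquad c_k=(k/2)^{kd/2}/\Gamma_d(k/2),$$
where $\Gamma_d$ is the multivariate gamma function. The ratio is $(c_n/c_p)(e^{-\operatorname{tr}A}\det A)^{m/2}$, which is largest at $A=I_d$. Stirling's formula gives $c_ke^{-kd/2}\sim C_dk^{d(d+1)/4}$, and the claim follows.

**(ii)** We have $X^\top D_t\Pi=M^\top(U^\top D_t\Pi)$. The second factor is a function of $P$ and has rank at most $m$. On a fixed $m$-dimensional subspace, $M^\top$ has the singular values of a standard Gaussian $n\times m$ matrix. Hence
$$\|X^\top D_t\Pi\|\le\{\sqrt n+\sqrt m+O_p(1)\}\|D_t\Pi\| .$$
Represent $\Pi$ as the projection onto the row space of a standard Gaussian $m\times n$ matrix. This gives
$$\|D_t\Pi\|\le\frac{\sqrt{n\pi_t}+\sqrt m+O_p(1)}{\sqrt n-\sqrt m-O_p(1)},$$
and $m=o(n)$ completes the proof. ∎

### Appendix C.4. Proof of Lemma 8

Multiplying $X$ on the right by an orthogonal matrix that fixes $v$ leaves $\Pi$, $x$ and $R$ unchanged. So the component of $S_t$ orthogonal to $v$ has a uniform direction. This proves (A.3).

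Next,
$$v^\top S_t=\kappa\,x^\top D_t\Pi D_\eta x+x^\top D_t\xi+x^\top D_t\zeta ,$$
and Lemma 6(iii) handles the first term. By Lemma 7(i), the law of $x$ given $\Pi$ eventually has density at most 2 with respect to $N(0,(n/p)P)$. Upper bounds in probability proved under this Gaussian law therefore transfer to the true law. We work under the Gaussian law.

Put $y=\kappa\Pi D_\eta x+\sqrt s\,\Pi z$ and $\bar x=\mathbb E[x\mid\Pi,y]$. Given $\Pi$, the covariance of $y$ is at least $s\Pi$. So $\bar x$ is centered Gaussian with covariance at most
$$(4\kappa^2/s)\,PD_\eta\Pi D_\eta P .$$
The matrix $PD_\eta\Pi D_\eta P$ has rank at most $m$ and norm at most 1. Hence $\|\bar x\|^2\le5m\kappa^2/s$ w.h.p.

The $i$th column of $\Pi D_\eta P=\Pi D_\eta-\Pi D_\eta\Pi$ has norm at most $2\sqrt{\Pi_{ii}}$. By Lemma 6(i), $\max_i\Pi_{ii}\le2/\omega$ w.h.p. Thus
$$\|\bar x\|_\infty^2=O_p\{\kappa^2\log n/(s\omega)\}.$$

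The vector $\zeta$ is a function of $(\Pi,\varepsilon,y)$. Given these, $x-\bar x$ is centered with covariance at most $2I$. Therefore
$$|x^\top D_t\zeta|\le\|\bar x\|\|\zeta\|+O_p(\|\zeta\|),\qquad\sum_ix_i^2\zeta_i^2=O_p\{(1+\|\bar x\|_\infty^2)\|\zeta\|^2\}.$$
The vector $\xi$ is independent of $x$ given $\Pi$. So $x^\top D_t\xi=O_p(\|\xi\|)$ and $\sum_ix_i^2\xi_i^2=O_p(\|\xi\|^2)$.

Finally, given $\Pi$, the variables $x_i$ and $(\Pi\mu)_i$ are centered Gaussian with variances at most $2$ and $2\kappa^2\Pi_{ii}$. Hence $\mathbb E\sum_ix_i^2(\Pi\mu)_i^2\le12m\kappa^2$.

Return to the true law. In both cases of Lemma 2, $\|\xi\|+\|\zeta\|=O_p(\sqrt{ms})$ and $\kappa^2=O(s)$. This gives (A.1) and (A.2). ∎

### Appendix C.5. Proof of Lemma 9

**Step 1: Splitting the error law.** Fix a small $\gamma\in(0,1/4)$, and put
$$\lambda_0=\omega^{1/\alpha},\qquad\lambda_1=(1-2\gamma)^{2/\alpha}\lambda,\qquad f_1(y)=f(y)\mathbb I\{\lambda_0\le|y|\le\lambda_1\}.$$
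Let $f_0$ be the density $f$ conditioned on $[-1,1]$, and let $\varphi_\varsigma$ be the $N(0,\varsigma^2)$ density.

Assumption 3 gives $f(y)\ge c(1+|y|)^{-1-\alpha}$. For $\varsigma\ge1$, we have $\varphi_\varsigma(y)\le C\varsigma^\alpha(1+|y|)^{-1-\alpha}$. So $(9/\omega)\varphi_\varsigma\le\gamma f$ if $\varsigma=c_2\lambda_0$ with $c_2$ small. The convolution $f_0*f_1$ vanishes on $|y|<\lambda_0-1$ and is at most $\{1+o(1)\}f$ elsewhere. Hence, for large $n$,
$$f\ \ge\ (9/\omega)\varphi_\varsigma+\tfrac12f\,\mathbb I_{[-1,1]}+(1-2\gamma)\,f_0*f_1 .$$

Label the indices independently as *Gaussian*, *quiet*, *medium* or *other*, according to these three components and the remainder. A quiet error is a draw from $f_0$. A medium error is a draw from $f_0$ plus an independent amplitude with density proportional to $f_1$.

Order the amplitudes as $|A_1|\ge\dots\ge|A_J|$, and let $i_1,\dots,i_J$ be their positions. W.h.p., $J\le Cm$, there are at least $cn$ quiet indices, and there are at least $8m$ Gaussian indices.

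**Step 2: The side information.** Put $N=\lfloor c_3\omega\rfloor$ with $c_3$ small. Form disjoint blocks $B_1,\dots,B_J$, where $B_j$ consists of $i_j$ and $N-1$ quiet indices chosen uniformly at random. Let $\mathcal H$ reveal:

- the set of Gaussian indices and the submatrix $G_0$ of the corresponding columns;
- the set of other indices and their errors;
- the draw from $f_0$ at each remaining index;
- the ordered amplitudes and the blocks.

Every choice of one position per block yields this information with the same probability. So, given $\mathcal H$, the $i_j$ are independent and uniform on their blocks. The columns of $G$ outside $G_0$ remain i.i.d. standard Gaussian and independent of the $i_j$.

W.h.p., $G_0G_0^\top\succeq2mI_m$. Put $\sigma_0^2=m\varsigma^2$. The contribution of the Gaussian indices to $G\varepsilon$ can then be written as $\sigma_0Z+\sigma_0Z_1+Z_2$, with conditionally independent Gaussian terms and with $Z,Z_1\sim N(0,I_m)$. Add $Z_2$ to $\mathcal H$.

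After subtracting a function of $(\mathcal H,G)$, what remains of $G\varepsilon$ is
$$W=W^-+\sigma_0Z,\qquad W^-=\sum_{j\le J}A_jG_{i_j}+\sigma_0Z_1 .$$
Given $\mathcal H$ alone, $W^-$ is exactly Gaussian, and $\sigma_1^2=2\sigma_0^2+\sum_jA_j^2$. Also $n\sigma_*^2/\sigma_0^2=\lambda^2/(2L\varsigma^2)\le CL^{2/\alpha}$.

**Step 3: Each amplitude is masked by the smaller ones.** Uniformly over $\lambda_0L^{1/4}\le y\le\lambda_1$,
$$\sum_jA_j^2\,\mathbb I\{|A_j|<y\}=\{1-2\gamma+o_p(1)\}\frac{nc_f}{2-\alpha}\,y^{2-\alpha}. \tag{C.5}$$
Indeed, the left side is a sum of $n$ i.i.d. terms. It has the stated asymptotic mean and relative variance $O(L/m)$. Apply Chebyshev's inequality, with relative tolerance $m^{-1/4}$, on a geometric grid of ratio $1+1/L$. The grid has $O(L^2)$ points, and monotonicity extends the bound between them.

Taking $y=\lambda_1$ gives $\sigma_1^2\ge(1-2\gamma)^{4/\alpha}n\sigma_*^2$ w.h.p. This proves (a) when $\gamma$ is small.

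Put $t_j^2=\sigma_0^2+\sum_{l>j}A_l^2$. We claim that, w.h.p.,
$$mA_j^2/(2t_j^2)\le(1-\gamma)L\quad\text{for all }j. \tag{C.6}$$
If $|A_j|\le\lambda_0L^{1/4}$, the left side is at most $\sqrt L/(2c_2^2)$. Otherwise (C.5) and (2.2) bound it by
$$\frac{L(|A_j|/\lambda)^\alpha}{1-2\gamma-o_p(1)}\le\{1-2\gamma+o_p(1)\}L .$$
All the high-probability events used so far are determined by $\mathcal H$. We now condition on a value of $\mathcal H$ in their intersection.

**Step 4: The information bound.** Since $Z$ is independent of $(G,W^-)$,
$$\mathcal I(Z;G\mid W)\le\mathcal I(Z,W;G)=\mathcal I(W^-;G).$$
Write $G^{(j)}$ for the columns in block $B_j$. By the chain rule, and because the positions are independent of the columns,
$$\mathcal I(W^-;G)=\sum_j\mathcal I(W^-;G^{(j)}\mid G^{(<j)})\le\sum_j\mathcal I(W^-;G^{(j)}\mid G^{(<j)},i_{<j}).$$

In the $j$th term, the earlier summands of $W^-$ are known. We do not condition on the later columns, so the later summands together with $\sigma_0Z_1$ form an independent $N(0,t_j^2I_m)$ vector. The $j$th term therefore equals $\mathcal I(\Xi;G^{(j)})$, where $\Xi=A_jG_{i_j}+t_jZ_3$ and $Z_3\sim N(0,I_m)$ is independent of $(G^{(j)},i_j)$.

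Let $\mathcal R(g,\cdot)$ be the ratio of the $N(A_jg,t_j^2I_m)$ density to the $N(0,(A_j^2+t_j^2)I_m)$ density. A column $G_i$ with $i\ne i_j$ is independent of $(G_{i_j},\Xi)$, so $\mathcal R(G_i,\Xi)$ has conditional mean one. Jensen's inequality gives the soft-covering bound of [15]:
$$\mathcal I(\Xi;G^{(j)})=\mathbb E\log\frac1N\sum_{i\in B_j}\mathcal R(G_i,\Xi)\le\mathbb E\log\Big(1+\frac{\mathcal R(G_{i_j},\Xi)}N\Big)\le\frac{\mathbb E\,\mathcal R(G_{i_j},\Xi)^\gamma}{\gamma N^\gamma}.$$

Put $q=A_j^2/t_j^2$. Then
$$\log\mathcal R(G_{i_j},\Xi)=\frac m2\log(1+q)+\frac12\Big\{\frac{\|\Xi\|^2}{A_j^2+t_j^2}-\|Z_3\|^2\Big\}.$$
Factoring the difference of squares shows that the last term is distributed as $\sqrt{q/(1+q)}$ times the inner product of two independent $N(0,I_m)$ vectors. By (C.6),
$$\mathbb E\,\mathcal R(G_{i_j},\Xi)^\gamma=(1+q)^{\gamma m/2}\Big(1-\frac{\gamma^2q}{1+q}\Big)^{-m/2}\le e^{\gamma(1+\gamma)mq/2}\le\omega^{\gamma-\gamma^3}.$$
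Each of the $J\le Cm$ terms is thus at most $C\omega^{-\gamma^3}$. This proves (b) with $c_1=\gamma^3$. ∎

### Appendix C.6. Proof of Lemma 10

Put $w=\varepsilon-\phi_u(\varepsilon)+\sqrt s\,z$. By (C.3), which uses only Assumption 3,
$$\|w\|^2/m\le\{1+o_p(1)\}V(u)\lambda^2/(2L).$$
Lemma 6(ii) gives
$$\mathcal U(e)=\varepsilon+y+A_1w+\Gamma\mu+(\Gamma-I)\{\phi_u(\varepsilon)-e\},\qquad y=\sqrt s\,z+A_2m^{-1/2}\|w\|g .$$

Set $u''=u'-2\gamma$ and fix $\bar u\in(\sqrt{V(u)},u'')$. W.h.p., for all $i$,
$$|y_i|\le h_i:=\sqrt s\,|z_i|+\bar u\lambda|g_i|/\sqrt{2L}. \tag{C.7}$$
The $h_i$ are independent of $\varepsilon$. Since $s=\theta\lambda^2/(2\omega L)$, each $h_i$ is the maximum of four centered Gaussian variables of variance $\{\bar u^2+o(1)\}\lambda^2/(2L)$. Also $\mathbb E|O|\le Cm/L$. Consequently,
$$\mathbb E\sum_ih_i^2\,\mathbb I\{i\in O\text{ or }h_i>u''\lambda\}\le Cm\lambda^2/L^2+Cn\lambda^2\omega^{-1-c}=o(k\lambda^2).$$

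Let $y'$ agree with $y$ at the indices with $i\notin O$ and $h_i\le u''\lambda$, and vanish elsewhere. Define
$$\Omega=\|y-y'\|+\|A_1w\|+\|\Gamma\mu\|_{(2k)}$$
when (C.7) holds, and $\Omega=\infty$ otherwise. The preceding bound, Lemma 6 and $\kappa=o(\sigma_*)$ give $\Omega=o_p(\lambda\sqrt k)$. This variable does not depend on $e$.

Under the hypotheses of the lemma, $\phi_u(\varepsilon)-e$ is $3k$-sparse. Therefore $\mathcal U(e)=\varepsilon+y'+y''$ with $\|y''\|_{(2k)}\le B\le\gamma\lambda\sqrt k$. In particular, at most $k$ entries of $y''$ exceed $\gamma\lambda$ in modulus.

For $i\in O$ we have $y_i'=0$. For $i\notin O$ we have $|\varepsilon_i+y_i'|\le(u'-\gamma)\lambda$. It follows that $\phi_{u'}(\varepsilon+y')=\phi_{u'}(\varepsilon)$. It also follows that $e'$ and $\phi_{u'}(\varepsilon)$ both vanish outside $O\cup\{i:|y''_i|>\gamma\lambda\}$, a set of size at most $2k$. On that set, $|e_i'-\phi_{u'}(\varepsilon_i)|\le\ell|y_i''|$, which proves the lemma. ∎
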